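\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{parskip}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\dR}{\mathrm{d}_R}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cL}{\mathcal{L}}

\title{\bf A Short Proof of Validity for Non-Stationary\\ Covariance Functions on Linear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give a short proof that the non-stationary covariance functions of \citet{alegria} on linear networks are positive semidefinite. The random field that defines the resistance metric is placed in the phase of a complex exponential, and the spatially varying parameters are placed in its amplitude. The theorem then follows, under its original hypotheses, from the characteristic function of a normal variable and the Gaussian integral. No convolution, interchange of integrals, or theory of negative definite kernels is needed. The same calculation yields a stochastic representation and the matrix-valued version of the theorem.
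\end{abstract}

\section{Introduction}

Measurements taken along streets or rivers call for covariance models that respect the connections of the underlying network. Contributions to this subject include \citet{anderes}, \citet{bolin}, \citet{aefp}, and \citet{alegria}.

The domain considered here is a linear network $\cL$, that is, a connected union of finitely many closed planar segments of positive finite length that meet only at endpoints. A symmetric function $K:\cL\times\cL\to\mathbb{R}$ is the covariance function of a Gaussian random field (GRF) exactly when it is positive semidefinite:
\[
\sum_{j=1}^N\sum_{k=1}^N r_jr_kK(s_j,s_k)\ge 0
\]
for all $N\in\mathbb{N}$, $r_1,\dots,r_N\in\mathbb{R}$ and $s_1,\dots,s_N\in\cL$.

\citet{anderes} introduced the resistance metric on $\cL$ and built isotropic covariance functions from it. \citet{alegria} constructed a non-stationary family, in which the variance and the correlation range depend on the location. The main theorem of that paper states that the family is positive semidefinite. Its proof carries the kernel convolution method of \citet{paciorek} over to networks.

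We prove the same theorem by computing one expectation and one integral. The ingredients are classical. Deducing positive semidefiniteness from the Fourier transform of a Gaussian goes back to \citet{schoenberg}. The closest argument on networks is that of \citet[Proposition 3.1]{aefp}, who use the same random phase to represent isotropic models, following \citet{allard}. Waves with location-dependent amplitudes are used in Euclidean spaces by \citet{emery}. Our contribution is the observation that a single damping factor turns the isotropic calculation into a complete proof of the non-stationary theorem.

Section \ref{sec:metric} recalls the resistance metric. Section \ref{sec:main} states the theorem and compares our proof with the available alternatives. Section \ref{sec:ext} treats the stochastic representation and the vector-valued case, and Section \ref{sec:disc} contains closing remarks. The proofs are in the appendices. The main one, in Appendix \ref{app:main}, uses nothing about the network beyond Equation \eqref{eq:metric}.

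\section{Resistance metric}
\label{sec:metric}

We recall the definition of \citet{anderes}. Let $\mathcal{V}$ be the set of endpoints of the segments, fix $v^*\in\mathcal{V}$, and let $\bm{\Delta}$ be the symmetric matrix of the positive definite quadratic form
\[
z\mapsto z(v^*)^2+\sum_{\text{segments }[v,v']}\frac{[z(v)-z(v')]^2}{\|v-v'\|},\qquad z\in\mathbb{R}^{\mathcal{V}}.
\]
Draw values on $\mathcal{V}$ from $\mathcal{N}(\bm{0},\bm{\Delta}^{-1})$, interpolate them linearly along the segments, and add on each segment an independent standard Brownian bridge, parameterized by arc length. The result is a zero-mean GRF $A$ on $\cL$. The resistance metric is defined by $\dR(s,t)=\mathrm{var}[A(s)-A(t)]$. Thus, by definition,
\begin{equation}
\label{eq:metric}
A(s)-A(t)\sim\mathcal{N}\big(0,\dR(s,t)\big),\qquad s,t\in\cL,
\end{equation}
where $\mathcal{N}(0,0)$ is the point mass at zero.

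\section{Non-stationary covariance functions}
\label{sec:main}

\subsection{Main result}

The following is Theorem 3.1 of \citet{alegria}. As in that paper, the functions $a$ and $b$ need no regularity, and the measure $F$ needs no moments.

\begin{thm}
\label{thm:main}
Take any functions $a,b:\cL\to(0,\infty)$ and any finite positive measure $F$ on $(0,\infty)$, and write $\alpha(s,t)=[a(s)+a(t)]/2$. Then
\begin{equation}
\label{eq:K}
K(s,t)=\int_0^\infty\frac{\sqrt{b(s)b(t)}}{\sqrt{\alpha(s,t)+w\,\dR(s,t)}}\dd F(w),\qquad s,t\in\cL,
\end{equation}
is positive semidefinite.
\end{thm}

The integral is finite, since its integrand is at most $\sqrt{b(s)b(t)/\alpha(s,t)}$.

The proof is given in Appendix \ref{app:main}. Its idea is that the Gaussian integral moves the whole sum $\alpha+w\,\dR$ into an exponent, where the two terms separate. The term $\alpha$ gives a function of $s$ times the same function of $t$. The term $w\,\dR$ gives the characteristic function of the increment \eqref{eq:metric}.

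\subsection{Comparison with earlier proofs}

The proof of \citet[Appendix A]{alegria} starts by dividing $\alpha+w\,\dR$ by $\alpha$. This leads to an exponent containing the ratio $\dR/\alpha$, in which the two terms do not separate. To reach a square, that proof writes the integrand of \eqref{eq:K} as an expectation involving a squared normal variable. It then convolves two normal densities with random means and unequal variances, standardizes the increment of $A$ to match the two expressions, and applies Fubini's theorem. Leaving the sum undivided makes the convolution, the matching and the interchange of integrals unnecessary. Our exponentials are, up to scaling, the Fourier transforms of those normal densities, which explains why a multiplication takes the place of the convolution.

A second route is available from general theory, although we have not seen it written out for this theorem. A symmetric kernel $\gamma$ is conditionally negative definite if $\sum_{j,k}r_jr_k\gamma(s_j,s_k)\le0$ whenever $\sum_jr_j=0$. By Schoenberg's theorem, this holds if and only if $e^{-x\gamma}$ is positive semidefinite for every $x>0$ \citep[Chapter 3, Theorem 2.2]{berg}. One can check the condition for $\gamma=\alpha+w\,\dR$, apply Schoenberg's theorem, and integrate against $x^{-1/2}\dd x\dd F(w)$. See \citet[Theorems 2.1 and 3.1, and Proposition 4.6]{dorr} for this reasoning in Euclidean spaces.

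That route is brief because the positivity is delegated to Schoenberg's theorem. The textbook proof of that theorem centers the kernel at a base point, applies the Schur product theorem to its powers, and sums the exponential series. Our proof shares the final integration with this route. It replaces everything before that integration, including the check of conditional negative definiteness, by the single line \eqref{eq:product}.

\section{Extensions of the argument}
\label{sec:ext}

\subsection{Stochastic representation}

Drawing the two integration variables of the proof at random gives a real random field with covariance function \eqref{eq:K}.

\begin{proposition}
\label{prop:rep}
In the setting of Theorem \ref{thm:main}, suppose that $F$ is a probability measure. Let $W\sim F$, let $U$ have a density $g$ that is positive on $\mathbb{R}$, and let $\Theta$ be uniform on $(0,2\pi)$, with $W$, $U$, $\Theta$ and $A$ independent. Then
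\[
X(s)=\Big(\frac{2}{\pi}\Big)^{1/4}\sqrt{\frac{b(s)}{g(U)}}\;e^{-U^2a(s)/4}\cos\big(U\sqrt{W}A(s)+\Theta\big),\qquad s\in\cL,
\]
is centered and has covariance function \eqref{eq:K}.
\end{proposition}

The proof is in Appendix \ref{app:rep}. This is a non-stationary counterpart of the spectral representation of \citet[Proposition 3.1]{aefp}, whereas \citet[Proposition 4.1]{alegria} extends their dilution representation.

\subsection{Vector-valued GRFs}

The matrix-valued result of \citet[Theorem 4.1]{alegria} requires only one more factor in the amplitude.

\begin{thm}
\label{thm:vector}
Take functions $a_1,\dots,a_q,b_1,\dots,b_q:\cL\to(0,\infty)$, a symmetric positive semidefinite $q\times q$ matrix $\bm{\beta}=[\beta_{lm}]$, and a finite positive measure $F$ on $(0,\infty)$. Write $\alpha_{lm}(s,t)=[a_l(s)+a_m(t)]/2$, and let $\bm{K}(s,t)$ be the matrix with entries
\[
K_{lm}(s,t)=\int_0^\infty\frac{\beta_{lm}\sqrt{b_l(s)b_m(t)}}{\sqrt{\alpha_{lm}(s,t)+w\,\dR(s,t)}}\dd F(w).
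\]
Then $\sum_{j,k=1}^N\bm{r}_j^\top\bm{K}(s_j,s_k)\bm{r}_k\ge0$ for all $N\in\mathbb{N}$, $\bm{r}_1,\dots,\bm{r}_N\in\mathbb{R}^q$ and $s_1,\dots,s_N\in\cL$.
\end{thm}

The proof, in Appendix \ref{app:vector}, handles a general $\bm{\beta}$ directly, without Kronecker or Hadamard products.

\section{Discussion}
\label{sec:disc}

The proof separates the two ingredients of the model: the network enters through the phase, and the non-stationarity through the amplitude. Since only \eqref{eq:metric} is used, all three results hold on any set, with $\dR$ replaced by the variogram of any zero-mean Gaussian field on that set.

The proof also shows that the square root in the denominator of \eqref{eq:K} is inessential. For $\nu,v>0$, we have $\int_{\mathbb{R}}|u|^{2\nu-1}e^{-u^2v/2}\dd u=2^\nu\Gamma(\nu)v^{-\nu}$. Inserting the weight $|u|^{2\nu-1}$ in the integration over $u$ therefore proves both theorems with the denominator $(\alpha+w\,\dR)^{\nu}$, for every $\nu>0$. These extensions can also be obtained from Schoenberg's theorem.

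\section*{Appendices}
\appendix

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

For $u\in\mathbb{R}$ and $w>0$, and with $\ii^2=-1$, define
\[
\xi_{u,w}(s)=\sqrt{b(s)}\,\exp\big\{-u^2a(s)/4+\ii u\sqrt{w}\,A(s)\big\}.
\]
A variable $Y\sim\mathcal{N}(0,v)$ satisfies $\E[e^{\ii\lambda Y}]=e^{-\lambda^2v/2}$, so \eqref{eq:metric} gives
\begin{equation}
\label{eq:product}
\E\big[\xi_{u,w}(s)\overline{\xi_{u,w}(t)}\big]=\sqrt{b(s)b(t)}\,\exp\big\{-u^2[\alpha(s,t)+w\,\dR(s,t)]/2\big\}.
\end{equation}
Since $\int_{\mathbb{R}}e^{-u^2v/2}\dd u=\sqrt{2\pi/v}$ for $v>0$, integrating \eqref{eq:product} over $u$ and then against $F$ gives $\sqrt{2\pi}\,K(s,t)$. Hence, by linearity, for any $r_1,\dots,r_N\in\mathbb{R}$ and $s_1,\dots,s_N\in\cL$,
\[
\sum_{j,k=1}^Nr_jr_kK(s_j,s_k)=\frac{1}{\sqrt{2\pi}}\int_0^\infty\!\!\int_{\mathbb{R}}\E\bigg[\Big|\sum_{j=1}^Nr_j\,\xi_{u,w}(s_j)\Big|^2\bigg]\dd u\dd F(w)\ge0.\tag*{$\square$}
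\]

\section{Proof of Proposition \ref{prop:rep}}
\label{app:rep}

We have $X(s)=(2/\pi)^{1/4}g(U)^{-1/2}\,\mathrm{Re}[e^{\ii\Theta}\xi_{U,W}(s)]$. For fixed $z,z'\in\mathbb{C}$,
\[
\E\big[\mathrm{Re}(e^{\ii\Theta}z)\big]=0,\qquad
\E\big[\mathrm{Re}(e^{\ii\Theta}z)\,\mathrm{Re}(e^{\ii\Theta}z')\big]=\tfrac12\mathrm{Re}(z\overline{z'}).
\]
Average $X(s)X(t)$ over $\Theta$, then over $A$, and then over $U$ and $W$. The density $g$ cancels and \eqref{eq:product} is real, so
\[
\E[X(s)X(t)]=\frac{1}{\sqrt{2\pi}}\int_0^\infty\!\!\int_{\mathbb{R}}\E\big[\xi_{u,w}(s)\overline{\xi_{u,w}(t)}\big]\dd u\dd F(w)=K(s,t).
\]
For $s=t$, the successive averaging is justified by Tonelli's theorem and shows that $X(s)$ is square integrable. Thus $X(s)X(t)$ and $X(s)$ are integrable. Fubini's theorem then justifies the calculation for all $s,t$, and gives $\E[X(s)]=0$ on averaging over $\Theta$ first.\qed

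\section{Proof of Theorem \ref{thm:vector}}
\label{app:vector}

Let $(\epsilon_1,\dots,\epsilon_q)^\top\sim\mathcal{N}(\bm{0},\bm{\beta})$ be independent of $A$, and define
\[
\xi^{(l)}_{u,w}(s)=\epsilon_l\sqrt{b_l(s)}\,\exp\big\{-u^2a_l(s)/4+\ii u\sqrt{w}\,A(s)\big\}.
\]
By independence and \eqref{eq:metric},
\[
\E\Big[\xi^{(l)}_{u,w}(s)\overline{\xi^{(m)}_{u,w}(t)}\Big]=\beta_{lm}\sqrt{b_l(s)b_m(t)}\,\exp\big\{-u^2[\alpha_{lm}(s,t)+w\,\dR(s,t)]/2\big\}.
\]
Integrating as in Appendix \ref{app:main}, and writing $\bm{r}_j=(r_{j1},\dots,r_{jq})^\top$, we obtain
\[
\sum_{j,k=1}^N\bm{r}_j^\top\bm{K}(s_j,s_k)\bm{r}_k=\frac{1}{\sqrt{2\pi}}\int_0^\infty\!\!\int_{\mathbb{R}}\E\bigg[\Big|\sum_{j=1}^N\sum_{l=1}^qr_{jl}\,\xi^{(l)}_{u,w}(s_j)\Big|^2\bigg]\dd u\dd F(w)\ge0.\tag*{$\square$}
\]

\end{document}
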